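# Approximate Leave-One-Out Near Interpolation: A Poisson Law and Chaos Along the LASSO Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the generalized LASSO

$$\hat\beta_\lambda:=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|D\beta\|_1,\tag{1}$$

with $n$ Gaussian observations and proportionally many features $p>n$. The approximate leave-one-out (ALO) risk estimate has been seen to lose accuracy for small $\lambda$. We determine what it computes there. As $\lambda\to0$, exact leave-one-out cross validation (LOOCV) remains consistent, whereas ALO is consistent if and only if $n\lambda\to\infty$. For $\lambda$ of order $1/n$, the residual degrees of freedom converge to a Poisson variable $K$ with an explicit mean $\mu$. The ratio of ALO to LOOCV converges to $\mu^2/((K-2)(K-4))$, read as $+\infty$ for $K\le4$. For the LASSO, these errors are asymptotically independent at penalties separated by much more than $n^{-3/2}\log^3n$, and this scale is sharp up to the logarithm. Consequently, averaging the dual Jacobian over a vanishing stretch of the path restores consistency.

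## 1 Introduction

### 1.1 Motivation

Wang, Zhou, Lu, Maleki and Mirrokni [20] derived ALO for (1) from the dual problem. The residual is the projection of $y$ onto a polytope, and ALO replaces the polytope by the affine hull of the face that receives the projection. In their experiments this tracks LOOCV closely, with one recurring exception. When $p>n$ and $\lambda$ is small, the two curves separate. This happens in their fused LASSO simulation, and a similar upward deviation appears in a logistic example on real data.

It is natural to ask where the separation begins and what ALO measures beyond that point. The accuracy results we know do not reach this part of the path. They treat smooth problems [14], the elastic net [1], block penalties with a fixed ridge term [8], and general strongly convex penalties [3, 4]. For ridge regression there is no separation to explain: ALO is exact, and LOOCV is consistent down to $\lambda=0$ [13].

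In this paper we answer both questions for Gaussian designs with correlated features. Theorem 1 locates the transition at $\lambda\asymp1/n$ and gives the limit law there. The law is the same for the LASSO, the fused LASSO and trend filtering, and the model enters only through one scale constant.

Theorem 2 describes how the error varies along the LASSO path. The path is continuous, so one might expect the residual degrees of freedom to form a Poisson process in $\lambda$, as they do for an orthogonal design. Instead, they converge to independent Poisson variables, even at penalties whose ratio tends to one. Theorem 3 uses this independence to repair the dual formula.

### 1.2 Other Related Work

The limiting risk of the LASSO was obtained in [2] for fixed $\lambda$ and in [7] for the minimum $\ell_1$-norm interpolator. Our Lemmas 1 and 2 are of this type, and we prove them by the Gaussian comparison method [6, 10, 16]. Such results determine the degrees of freedom up to $o(n)$, whereas we need them exactly.

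Our Poisson limit comes from a change of variables, a finite-dimensional case of Ramer's formula [15]. For a single convex set it is a Gaussian form of the Steiner formula; see [19]. The related comparison between intrinsic volumes and Poisson weights is studied in [9, 12].

Ota [11] proves a different Poisson limit, for the walls of the LASSO selection region at fixed $\lambda$. He also excludes competing sign vectors through the inactive constraints and a union bound, as we do in Lemma 10. Counting nearly active coordinates to control support changes, as in Lemma 9, is a method used in [1, 8]. Bellec [3] introduced two further tools to the study of ALO. One is rotation invariance. The other is conditioning on the optimality conditions, which leaves a Gaussian law tilted by a determinant. Lemma 6 is a version of the latter without strong convexity.

### 1.3 Notation

The rows of $X$ are $x_i^\top$, its columns are $X_j$, and $X_S$ collects the columns in $S$. We write $\|\cdot\|$ for the Euclidean or operator norm, $A^+$ for the pseudoinverse, and $\Pi_{\mathcal K}$ for the projection onto a convex set $\mathcal K$. We set $R(\beta)=\|D\beta\|_1$. Positive constants $c,C$ do not depend on $n$ and may change between lines. Limits are taken as $n\to\infty$, the arrow $\Rightarrow$ denotes convergence in law, and w.h.p. means with probability tending to one. Penalties are positive and deterministic, and may depend on $n$.

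## 2 Preliminaries

### 2.1 Problem Description

The following assumption is in force throughout.

**Assumption 1.** We have $y=X\beta^*+\varepsilon$. The rows of $X$ are independent $N(0,\Sigma/n)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$ fixed. The vector $\beta^*$ and the matrix $D\in\mathbb R^{m\times p}$ are deterministic. For a constant $C_0$:

1. $1+1/C_0\le p/n\le C_0$, $\ C_0^{-1}I\preceq\Sigma\preceq C_0I$, and $\|\beta^*\|^2\le C_0n$;
2. $m\le C_0n$, $\|D\|\le C_0$, and at most $n/2$ eigenvalues of $D^\top D$ are smaller than $1/C_0$.

For $C_0$ large, the second condition holds for $D=I$ and for difference operators of any fixed order. No sparsity is assumed.

Let $\hat\beta_\lambda^{/i}$ solve (1) without observation $i$. If a minimizer is not unique, we take the one of least norm. The prediction error and its LOOCV estimate are

$$\mathrm{err}_\lambda=\sigma^2+\frac1n\|\Sigma^{1/2}(\hat\beta_\lambda-\beta^*)\|^2,\qquad \mathrm{loo}_\lambda=\frac1n\sum_{i=1}^n(y_i-x_i^\top\hat\beta_\lambda^{/i})^2 .$$

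### 2.2 The Dual Polytope

Put $\Delta_X=\{\theta: X^\top\theta=D^\top u\text{ for some }\|u\|_\infty\le1\}$. The residual $r_\lambda=y-X\hat\beta_\lambda$ and its rescaling $\theta_\lambda=r_\lambda/\lambda$ satisfy

$$r_\lambda=\Pi_{\lambda\Delta_X}(y),\qquad \langle\theta_\lambda,X\hat\beta_\lambda\rangle=R(\hat\beta_\lambda).$$

Almost surely, the Jacobian $J_\lambda=\partial r_\lambda/\partial y$ is the orthogonal projection onto the directions of the smallest face containing $r_\lambda$ [18]. The dimension $k_\lambda=\operatorname{tr}J_\lambda$ of this face is the number of residual degrees of freedom. For the LASSO, $k_\lambda=n-\|\hat\beta_\lambda\|_0$. The estimate of [20] is

$$\mathrm{alo}_\lambda=\frac1n\sum_{i=1}^n\Big(\frac{r_{\lambda,i}}{J_{\lambda,ii}}\Big)^2,\tag{2}$$

which we set to $+\infty$ if a denominator vanishes.

Two constants describe the end of the path.

**Lemma 1.** *Let $g\sim N(0,I_p)$ and $h^\circ=\operatorname{prox}_{\kappa R(\Sigma^{-1/2}\cdot)}(\Sigma^{1/2}\beta^*+\tau g)-\Sigma^{1/2}\beta^*$. The equations*

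$$\tau^2=\sigma^2+\tfrac1n\mathbb E\|h^\circ\|^2,\qquad \tau=\tfrac1n\mathbb E\langle g,h^\circ\rangle\tag{3}$$

*have a unique positive solution $(\tau,\kappa)=(\tau_n,\kappa_n)$, and $c\le\tau,\kappa\le C$.*

For the isotropic LASSO, (3) is the finite-$n$ form of the system in [7]. Write $b=\tau/\kappa$. Call a random $\theta\in\Delta_X$ *nearly optimal* if $\langle\theta,y\rangle\ge\max_{\Delta_X}\langle\cdot,y\rangle-o_P(n)$.

**Lemma 2.**

*(a) There are a constant $B$ and an event $\mathcal X$, determined by $X$, with $\mathbb P(\mathcal X^c)\le Ce^{-cn}$. On $\mathcal X$ we have $\|X\|\le B$, and $\|\theta\|\le B\sqrt n$ for all $\theta\in\Delta_X$.*

*(b) Every nearly optimal $\theta$ satisfies*

$$\|\theta\|^2/n=b^2+o_P(1),\qquad \langle\varepsilon,\theta\rangle/(n\sigma^2)=1/\kappa+o_P(1).$$

*Any two nearly optimal points are at distance $o_P(\sqrt n)$.*

*(c) If $\lambda\to0$, then $\theta_\lambda$ is nearly optimal, and both $\mathrm{err}_\lambda$ and $\mathrm{loo}_\lambda$ equal $\tau^2+o_P(1)$.*

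Both lemmas are proved in Appendix A. By part (c), LOOCV is consistent however fast $\lambda$ vanishes.

## 3 Face Dimensions in the Dual Domain

### 3.1 The First Example: Orthogonal Design

For orientation, step outside Assumption 1 and take $X=D=I$ and $\beta^*=0$. Then $\Delta_X$ is a cube and $k_\lambda=\#\{i:|y_i|<\lambda\}$. Hence $t\mapsto k_{t/n}$ converges to a Poisson process. Its values are strongly dependent, because the ranges of the $J_\lambda$ are nested.

For a general polytope, $k_\lambda$ has no evident representation as a sum of independent indicators. We show next that the Poisson marginals persist, and that the dependence is governed by the angles between faces.

### 3.2 General Case

Let $\mathcal K_1,\dots,\mathcal K_q\subset\mathbb R^n$ be polytopes and let $y=\nu+\varepsilon$, where $\nu$ and the polytopes are independent of $\varepsilon$. Put $r_\ell=\Pi_{\mathcal K_\ell}(y)$, with Jacobian $J_\ell$ of rank $k_\ell$.

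**Lemma 3.** *For $t_1,\dots,t_q\ge0$ and $\psi=\sum_\ell t_\ell r_\ell$,*

$$\mathbb E\Big[\det\Big(I+\sum_\ell t_\ell J_\ell\Big)\exp\Big(-\frac{\langle\varepsilon,\psi\rangle}{\sigma^2}-\frac{\|\psi\|^2}{2\sigma^2}\Big)\Big]=1 .$$

*Proof.* Condition on $\nu$ and the polytopes. The map $y\mapsto y+\psi(y)$ is Lipschitz and strongly monotone, so it is a bi-Lipschitz bijection of $\mathbb R^n$. Use it to change variables in the integral of the $N(\nu,\sigma^2I)$ density. ∎

For $q=1$ the determinant is $(1+t_1)^{k_1}$. When the exponent is nearly constant, Lemma 3 therefore gives a Poisson generating function.

**Proposition 1.** *Fix $q$. Suppose that the polytopes lie in the centered ball of radius $C/\sqrt n$, and that $\langle\varepsilon,r_\ell\rangle/\sigma^2\to\mu_\ell\in[0,\infty)$ in probability.*

*(a) We have $k_\ell\Rightarrow\mathrm{Poisson}(\mu_\ell)$, and $\sup_n\mathbb E\,x^{k_\ell}<\infty$ for every $x\ge1$.*

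*(b) If also $\operatorname{tr}(J_\ell J_{\ell'})=o_P(1)$ for $\ell\ne\ell'$, then the $k_\ell$ converge jointly to independent limits.*

The proof is in Appendix B.1. Proposition 1 makes no distributional assumption on the design.

## 4 ALO at a Single Penalty

Define

$$\Psi_\mu(k)=\frac{\mu^2}{(k-2)(k-4)}\quad(k\ge5),\qquad \Psi_\mu(k)=+\infty\quad(0\le k\le4).$$

**Theorem 1.** *Let $\lambda\to0$.*

*(a) If $n\lambda/\kappa\to\mu\in[0,\infty)$, then in $\mathbb N\times[0,\infty]$,*

$$\Big(k_\lambda,\ \frac{\mathrm{alo}_\lambda}{\mathrm{loo}_\lambda}\Big)\Rightarrow\big(K,\Psi_\mu(K)\big),\qquad K\sim\mathrm{Poisson}(\mu).$$

*(b) We have $\mathrm{alo}_\lambda/\mathrm{loo}_\lambda\to1$ in probability if and only if $n\lambda\to\infty$.*

*Both statements also hold with $\mathrm{err}_\lambda$ in place of $\mathrm{loo}_\lambda$.*

The proof is in Appendix B. The form of $\Psi_\mu$ arises as follows. The residual is almost orthogonal to its face, so the numerators and denominators in (2) decouple. The numerators contribute $n\|r_\lambda\|^2\approx\mu^2\tau^2$. The numbers $nJ_{\lambda,ii}$ behave like $\chi^2_k$ variables, whose inverse second moment is $1/((k-2)(k-4))$ for $k\ge5$ and infinite otherwise.

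**Remark 1.** For $\mu>0$, the same proof shows that generalized cross validation, $n\|r_\lambda\|^2/k_\lambda^2$, divided by $\mathrm{loo}_\lambda$ converges to $\mu^2/K^2$. Thus the two estimates have different limits in this window.

## 5 Independence Between Nearby Penalties

**Theorem 2.** *Let $D=I$. Fix $q$, and suppose that $n\lambda_\ell/\kappa\to\mu_\ell\in(0,\infty)$ for $\ell\le q$. The $\mu_\ell$ need not be distinct.*

*(a) If $n^{3/2}|\lambda_\ell-\lambda_{\ell'}|/\log^3n\to\infty$ for all $\ell\ne\ell'$, then $\operatorname{tr}(J_{\lambda_\ell}J_{\lambda_{\ell'}})=o_P(1)$, and*

$$\Big(k_{\lambda_\ell},\ \frac{\mathrm{alo}_{\lambda_\ell}}{\mathrm{loo}_{\lambda_\ell}}\Big)_{\ell\le q}\Rightarrow\big(K_\ell,\Psi_{\mu_\ell}(K_\ell)\big)_{\ell\le q},$$

*where the $K_\ell\sim\mathrm{Poisson}(\mu_\ell)$ are independent.*

*(b) If $n^{3/2}|\lambda_1-\lambda_2|\to0$, then w.h.p. $\hat\beta_{\lambda_1}$ and $\hat\beta_{\lambda_2}$ have the same support and signs.*

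The proof is in Appendix C. Its main step is a shear of the data that fixes the primal and dual solutions at $\lambda_1$. At $\lambda_2$, the shear acts as a push along the first face. If the two faces had a common direction, the push would move $\theta_{\lambda_2}$ away from $\theta_{\lambda_1}$. The inactive constraints, however, hold these two points very close together. The faces must therefore be nearly orthogonal, and Proposition 1 applies.

## 6 Applications

### 6.1 The Upward Deviation

Theorem 1 quantifies the tendency of ALO to lie above LOOCV. Since $\Psi_\mu(k)\le1$ requires $k>\mu+3$, ALO overestimates unless $K$ exceeds its mean by more than three. The limiting ratio has the following values.

- At $\mu=5$, it is infinite with probability about $0.44$.
- At $\mu=10$, its median is $100/48\approx2.08$.
- At $\mu=20$, its median is $400/288\approx1.39$.

The errors are not one-sided. As $\mu\to\infty$, we have $\sqrt\mu\,(\Psi_\mu(K)-1)\Rightarrow N(0,4)$. For comparison, the smallest penalty in the $p>n$ fused LASSO experiment of [20] corresponds to $n\lambda\approx6$ in our normalization.

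### 6.2 Averaging the Jacobian

Averaging the values of ALO over many nearby penalties cannot help, because some of those values are infinite. Averaging the Jacobians does help.

**Theorem 3.** *Let $D=I$ and $n\lambda/\kappa\to\mu\in(0,\infty)$. Let $\lambda_1,\dots,\lambda_q$ be at least $n^{-3/2}\log^4n$ apart, with $q\to\infty$ and $\max_\ell|\lambda_\ell/\lambda-1|\to0$. Put $\bar J=q^{-1}\sum_\ell J_{\lambda_\ell}$. Then*

$$\frac1n\sum_{i=1}^n\Big(\frac{r_{\lambda,i}}{\bar J_{ii}}\Big)^2=\mathrm{loo}_\lambda+o_P(1).$$

The proof is in Appendix D. The number of fits may grow arbitrarily slowly, and all of them use penalties $(1+o(1))\lambda$.

## 7 Discussion

The dual formula uses the slope of a single face in place of an average slope. Near interpolation that face has bounded dimension, and the substitution has a Poisson error. For the LASSO, the error is renewed quickly enough along the path to be averaged out.

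All our results are asymptotic and use Gaussian noise, and the three theorems also use Gaussian features. We have proved Theorems 2 and 3 only for $D=I$, because Lemmas 8–10 work coordinate by coordinate. We have not determined the limit process at separations of exact order $n^{-3/2}$, or whether the logarithm in Theorem 2 is needed.

## Appendix A. Proofs of Lemmas 1 and 2

Replace $(X,\beta,D)$ by $(X\Sigma^{-1/2},\Sigma^{1/2}\beta,D\Sigma^{-1/2})$. This preserves $\Delta_X$ and all predictions, and it preserves Assumption 1 after enlarging $C_0$. In this appendix we may therefore take $\Sigma=I$.

### A.1 A Property of the Regularizer

Let $P$ be the spectral projection of $D^\top D$ on $[0,1/C_0)$. Then $(I-P)g=D^\top u$, where $u=D(D^\top D)^+(I-P)g$ has covariance at most $C_0I$. Clip the entries of $u$ to $[-L,L]$ to obtain $\bar u$, and put $g_0=Pg+D^\top(u-\bar u)$.

Since $\operatorname{rank}P\le n/2$ and $m\le C_0n$, a large constant $L$ gives $\mathbb E\|g_0\|^2\le9n/16$. Moreover, $g_0$ is a $C$-Lipschitz function of $g$. From $g=g_0+D^\top\bar u$ we get

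$$\langle g,h\rangle\le\|g_0\|\|h\|+LR(h)\quad\text{for all }h.\tag{4}$$

### A.2 Proof of Lemma 1

Over square-integrable functions $h=h(g)$, minimize $\Phi(h)=\mathbb ER(\beta^*+h)/n$ subject to

$$\mathcal G(h):=\tau(h)-\mathbb E\langle g,h\rangle/n\le0,\qquad \tau(h):=(\sigma^2+\mathbb E\|h\|^2/n)^{1/2}.$$

Since $p/n\ge1+1/C_0$, a large constant multiple of $g$ is strictly feasible. Hence the infimum is at most $C$. For feasible $h$, apply (4) to $h-\mathbb Eh$:

$$\tau(h)\le\tfrac34\tau(h)+L\,\mathbb ER(h-\mathbb Eh)/n\le\tfrac34\tau(h)+2L\Phi(h).$$

Thus $\sigma\le\tau(h)\le8L\Phi(h)$. By weak compactness there is a minimizer $h^\circ$. Both $\tau:=\tau(h^\circ)$ and $\Phi:=\Phi(h^\circ)$ lie in $[c,C]$.

By Slater's condition, $h^\circ$ minimizes $\Phi(\cdot)+b\,\mathcal G(\cdot)$ for some multiplier $b\ge0$. If $b=0$ then $\Phi=0$, which is false. So $b>0$ and $\mathcal G(h^\circ)=0$. With $\beta^\circ=\beta^*+h^\circ$, stationarity reads

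$$v^\circ:=b(g-h^\circ/\tau)\in\partial R(\beta^\circ)\quad\text{a.s.}\tag{5}$$

Equivalently, $\beta^\circ=\operatorname{prox}_{\kappa R}(\beta^*+\tau g)$ with $\kappa=\tau/b$. This proves existence.

Next, $\Phi=\mathbb E\langle v^\circ,\beta^\circ\rangle/n\le Cb$, and $b(\sqrt p-\sqrt n)\le(\mathbb E\|v^\circ\|^2)^{1/2}\le\|D\|\sqrt m$. Hence $c\le b\le C$.

Finally, any solution of (3) satisfies (5) and $\mathcal G=0$, so it gives a constrained minimizer. That minimizer is unique, because $\Phi(\cdot)+b\,\mathcal G(\cdot)$ is strictly convex. It determines $\tau$, and then $\Phi=\mathbb E\langle v^\circ,\beta^\circ\rangle/n$ determines $b$. ∎

### A.3 Proof of Lemma 2

We use Gordon's inequality in the following form [6; 16, Theorem 3]. Let $G$ be a standard Gaussian matrix and $g,g'$ independent standard Gaussian vectors. Let $H,\Theta$ be compact and $\psi$ continuous. Put

$$\mathcal L=-\theta^\top Gh+\psi(h,\theta),\qquad \mathcal A=\|h\|\langle g',\theta\rangle-\|\theta\|\langle g,h\rangle+\psi(h,\theta).$$

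Then for every $t$,

$$\begin{aligned}\mathbb P(\min_H\max_\Theta\mathcal L<t)&\le2\,\mathbb P(\min_H\max_\Theta\mathcal A\le t),\\ \mathbb P(\max_\Theta\min_H\mathcal L>t)&\le2\,\mathbb P(\max_\Theta\min_H\mathcal A\ge t).\end{aligned}\tag{6}$$

The second line is the first applied to $-\mathcal L$, with the roles of the variables exchanged.

**Boundedness.** Let $X_{-I}$ omit a set $I$ of at most two rows. By (4) and (6),

$$\mathbb P\Big(\min_{\|h\|=1}\big\{\|X_{-I}h\|+LR(h)/\sqrt n\big\}<\tfrac18\Big)\le2\,\mathbb P\big(\|g'\|-\|g_0\|\le\sqrt n/8\big)\le Ce^{-cn}.$$

Let $\mathcal X$ be the event that all these minima are at least $1/8$ and that the $n$ singular values of $X$ lie in $[c,C]$. Standard Gaussian singular value bounds give $\mathbb P(\mathcal X^c)\le Ce^{-cn}$. Since $\|X^\top\theta\|\le\|D\|\sqrt m$ on $\Delta_X$, part (a) follows.

Put $N=\max_{\Delta_X}\langle\cdot,y\rangle/n$. Let $\hat\beta^{/I}$ be the fit without the rows in $I$. Its dual solution $\theta^{/I}$, padded with zeros, belongs to $\Delta_X$. Therefore

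$$R(\hat\beta^{/I})=\langle\theta^{/I},y\rangle-\lambda\|\theta^{/I}\|^2\le\langle\theta^{/I},y\rangle\le nN.\tag{7}$$

Also $\|X_{-I}\hat\beta^{/I}\|\le2\|y\|$. On $\mathcal X$ these bounds give $\|\hat\beta^{/I}\|\le C\|y\|$.

Let $H\subset\mathbb R^p$ and $\Theta\subset\mathbb R^n$ be the centered balls of radius $B\sqrt n$. Enlarge $B$ so that $B>b+1$ and, w.h.p., $H$ contains every $\hat\beta^{/I}-\beta^*$ and every $h^\circ+x\beta^\circ$ with $|x|\le1$. We apply (6), conditionally on $\varepsilon$, to

$$\begin{aligned}n\mathcal L&=\langle\theta,\varepsilon-Xh\rangle+R(\beta^*+h),\\ n\mathcal A&=\big\langle\theta,\varepsilon+\|h\|g'/\sqrt n\big\rangle-\|\theta\|\langle g,h\rangle/\sqrt n+R(\beta^*+h).\end{aligned}$$

Write $F(h)=(\sigma^2+\|h\|^2/n)^{1/2}-\langle g,h\rangle/n$. As $h^\circ$ is $\tau$-Lipschitz in $g$, the Gaussian Poincaré inequality gives

$$\|h^\circ\|^2/n=\tau^2-\sigma^2+o_P(1),\quad F(h^\circ)=o_P(1),\quad R(\beta^\circ)/n=\Phi+o_P(1).$$

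**The dual problem.** Let $a=\|\theta\|/\sqrt n$, and let $\omega$ be the angle between $\theta$ and $\varepsilon$. Uniformly on $H\times\Theta$,

$$\mathcal A\le a\Big[\sigma\cos\omega+\frac{\|h\|}{\sqrt n}\sin\omega-\frac{\langle g,h\rangle}n\Big]+\frac{R(\beta^*+h)}n+o_P(1).$$

The bracket is at most $F(h)$. Take $h=h^\circ+x\beta^\circ$, so that $R(\beta^*+h)=(1+x)R(\beta^\circ)$. By (5) and $\langle v^\circ,\beta^\circ\rangle=R(\beta^\circ)$, a Taylor expansion gives $F(h)\le-x\Phi/b+Cx^2+o_P(1)$. Hence, for $|x|\le1$,

$$\min_H\mathcal A\le\Phi+x\Phi(1-a/b)+Cx^2+o_P(1).$$

Taking $h=h^\circ$ instead, and putting $\omega^*=\arccos(\sigma/\tau)$, we get

$$\min_H\mathcal A\le\Phi-a\tau\big(1-\cos(\omega-\omega^*)\big)+o_P(1).$$

Fix a small $\eta>0$, and let $\Theta_\eta$ be the compact subset of $\Theta$ where $|a-b|\ge\eta$ or $|\omega-\omega^*|\ge\eta$. Use the first bound with $x$ a small multiple of $\eta\operatorname{sign}(a-b)$ when $|a-b|\ge\eta$, and the second bound otherwise. This gives $\max_{\Theta_\eta}\min_H\mathcal A\le\Phi-c\eta^2+o_P(1)$. On all of $\Theta$ the bound is $\Phi+o_P(1)$.

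For $\theta\in\Delta_X$ we have $\mathcal L(h,\theta)\ge\langle\theta,y\rangle/n$ for every $h$. So (6) yields

$$N\le\Phi+o_P(1),\qquad \max_{\Delta_X\cap\Theta_\eta}\langle\cdot,y\rangle/n\le\Phi-c\eta^2\quad\text{w.h.p.}\tag{8}$$

**The primal problem.** Let

$$\mathcal P(h)=\max_\Theta\mathcal L=B\|\varepsilon-Xh\|/\sqrt n+R(\beta^*+h)/n.$$

Choose $\theta$ of norm $b\sqrt n$ along $\varepsilon+\|h\|g'/\sqrt n$. Since $\nabla^2F\succeq(c/n)I$ on $H$, (5) gives, uniformly on $H$,

$$\max_\Theta\mathcal A\ge bF(h)+R(\beta^*+h)/n-o_P(1)\ge\Phi+c\|h-h^\circ\|^2/n-o_P(1).$$

Apply (6) to $H$, and to its subset where $|\sigma^2+\|h\|^2/n-\tau^2|\ge\eta$. We obtain $\min_H\mathcal P\ge\Phi-o_P(1)$ and, for random $h\in H$,

$$\mathcal P(h)\le\Phi+o_P(1)\ \Longrightarrow\ \sigma^2+\|h\|^2/n=\tau^2+o_P(1).\tag{9}$$

Now let $\lambda\to0$ and fix $I$. The retained residuals of $\hat\beta^{/I}$ have norm at most $B\lambda\sqrt n$ on $\mathcal X$. The deleted ones are $O_P(1)$ by independence. By (7) and (8),

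$$\Phi-o_P(1)\le\mathcal P(\hat\beta^{/I}-\beta^*)\le\langle\theta^{/I},y\rangle/n+o_P(1)\le N+o_P(1)\le\Phi+o_P(1).$$

With $I=\emptyset$, this shows that $N=\Phi+o_P(1)$ and that $\theta_\lambda$ is nearly optimal. By (9), it also gives $\mathrm{err}_\lambda=\tau^2+o_P(1)$.

By (8), every nearly optimal point has $a=b+o_P(1)$ and $\omega=\omega^*+o_P(1)$. These are the two formulas in (b). The midpoint of two nearly optimal points is nearly optimal, so the parallelogram law gives the rest of (b).

**LOOCV.** By convexity of $\mathcal P$, (9) applies to the errors of $\hat\beta^{/1}$, of $\hat\beta^{/\{1,2\}}$ and of their midpoint. These fits are therefore at distance $o_P(\sqrt n)$.

Put $e_i=y_i-x_i^\top\hat\beta^{/i}$. Since $x_1$ is independent of both fits, $e_1=y_1-x_1^\top\hat\beta^{/\{1,2\}}+o_P(1)$, and likewise for $e_2$. Thus $(e_1,e_2)/\tau\Rightarrow N(0,I_2)$.

Let $\chi_i$ be the indicator of $\hat\beta^{/i}-\beta^*\in H$. Then $\mathbb E[e_i^8\chi_i]\le C$, and w.h.p. all $\chi_i$ equal one. Exchangeability and uniform integrability give $\mathbb E(n^{-1}\sum_ie_i^2\chi_i-\tau^2)^2\to0$. ∎

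## Appendix B. Proofs of Proposition 1 and Theorem 1

### B.1 Proof of Proposition 1

Let $V$ be the determinant in Lemma 3 and $e^{-W}$ the exponential factor. Since $|W|\le C(1+\|\varepsilon\|/\sqrt n)$, all exponential moments of $|W|$ are bounded. Also $W\to\sum_\ell t_\ell\mu_\ell$ in probability.

Applying Lemma 3 to one polytope, the Cauchy–Schwarz inequality gives $\mathbb E(1+t)^{k_\ell/2}\le(\mathbb Ee^{W})^{1/2}$. This proves the moment bound.

Write $J_\ell=U_\ell U_\ell^\top$, where $U_\ell$ has orthonormal columns, and let $U=[\sqrt{t_1}U_1,\dots,\sqrt{t_q}U_q]$. Hadamard's inequality gives $V=\det(I+U^\top U)\le\prod_\ell(1+t_\ell)^{k_\ell}$. So $V$ is bounded in $L^2$, and Lemma 3 yields

$$\mathbb EV\to\exp\Big(\sum_\ell t_\ell\mu_\ell\Big).$$

The off-diagonal blocks of $U^\top U$ have squared Frobenius norms $t_\ell t_{\ell'}\operatorname{tr}(J_\ell J_{\ell'})$. Thus, if $q=1$ or the hypothesis of (b) holds, $V-\prod_\ell(1+t_\ell)^{k_\ell}\to0$ in probability and in $L^1$. Every subsequential limit of $(k_\ell)$ has an entire generating function. This function agrees on $[1,\infty)^q$ with that of independent Poisson variables, and hence everywhere. ∎

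### B.2 Random Rotations

For $r\ne0$ and $A\succeq0$, put $T(r,A)=(n\|r\|)^{-2}\sum_ir_i^2/A_{ii}^2$. Then $\mathrm{alo}_\lambda=n\|r_\lambda\|^2\,T(r_\lambda,J_\lambda)$.

**Lemma 4.** *Let $(r,A)=(Or_0,OA_0O^\top)$, where $O$ is Haar orthogonal and $r_0,A_0$ are deterministic sequences.*

*(a) If $\|A_0\|/\operatorname{tr}A_0\to0$, then $(\operatorname{tr}A)^2\,T(r,A)\to1$ in probability.*

*(b) If $A_0$ is a projection of fixed rank $k\ge1$ and $\|A_0r_0\|/\|r_0\|\to0$, then $T(r,A)\to\Psi_1(k)$ in probability.*

*Proof.* (a) Put $\zeta=nA_{11}/\operatorname{tr}A$. Since $\mathbb E(nr_1^2/\|r\|^2)^2\le3$, exchangeability gives

$$\mathbb E\big|(\operatorname{tr}A)^2T-1\big|\le\big(3\,\mathbb E(\zeta^{-2}-1)^2\big)^{1/2}.$$

In law, $\zeta=nY/\|g'\|^2$, where $g'\sim N(0,I_n)$ and $Y=\sum_ja_j(g'_j)^2$, with $a_j\ge0$, $\sum_ja_j=1$ and $\max_ja_j\to0$. So $\zeta\to1$ in probability.

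Once $\max_ja_j\le1/20$, concavity of the logarithm gives $\mathbb Ee^{-xY}\le(1+x/10)^{-10}$ for $x\ge0$. Integrating against $x^8$ bounds $\mathbb EY^{-9}$, and Hölder's inequality then bounds $\mathbb E\zeta^{-6}$. The claim follows by uniform integrability.

(b) Let $(Z,Z_0)$ be an $n\times(k+1)$ standard Gaussian matrix, and let $z_i\in\mathbb R^k$ be the rows of $Z$. By Gram–Schmidt, we may realize the pair as

$$A=Z(Z^\top Z)^{-1}Z^\top,\qquad \sqrt n\,r/\|r\|=(1+o_P(1))Z_0+Z\gamma,\qquad\|\gamma\|=o_P(1).$$

Here $nA_{ii}=(1+o_P(1))\|z_i\|^2$ uniformly in $i$. Therefore

$$T=(1+o_P(1))\,\frac1n\sum_i\frac{\big((1+o_P(1))Z_{0i}+\langle\gamma,z_i\rangle\big)^2}{\|z_i\|^4}.$$

For $k\ge5$, the law of large numbers gives the limit $\mathbb E\|z_1\|^{-4}=1/((k-2)(k-4))$. For $k\le4$, replace the denominators by $(\|z_i\|^2+x)^2$. This gives $T\ge\mathbb E(\|z_1\|^2+x)^{-2}-o_P(1)$, and the expectation diverges as $x\downarrow0$. ∎

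The map $(X,y)\mapsto(OX,Oy)$ preserves the law of the data. For all penalties at once, it sends $(r_\lambda,J_\lambda)$ to $(Or_\lambda,OJ_\lambda O^\top)$. By conditioning, Lemma 4 therefore applies to our random pairs whenever its hypotheses hold in probability.

**Lemma 5.** *If $\lambda=O(1/n)$, then $\|J_\lambda\theta_\lambda\|=o_P(\sqrt n)$.*

*Proof.* Write $\varepsilon=\sqrt{1-\eta^2}\,\varepsilon_0+\eta\varepsilon_1$, with $\eta=n^{-1/4}$ and independent $N(0,\sigma^2I)$ vectors $\varepsilon_0,\varepsilon_1$. Let $\theta'$ maximize $\langle\cdot,y-\eta\varepsilon_1\rangle$ over $\Delta_X$. It is nearly optimal, so $\|\theta_\lambda-\theta'\|=o_P(\sqrt n)$ by Lemma 2.

Given $(X,\varepsilon_0)$, the point $\theta'$ is fixed. On $\mathcal X$, Stein's lemma in $\varepsilon_1$ gives

$$\eta\sigma^2\,\mathbb E\|J_\lambda\theta'\|^2=\mathbb E\big[\langle\theta',\varepsilon_1\rangle\langle\theta',r_\lambda\rangle\big]\le C\lambda n^{3/2}.$$

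Thus $\|J_\lambda\theta'\|^2=O_P(n^{3/4})$, and the claim follows. ∎

### B.3 Proof of Theorem 1

Put $\mu_n=n\lambda/\kappa$. Lemma 2 gives

$$\langle\varepsilon,r_\lambda\rangle/\sigma^2=(1+o_P(1))\mu_n,\qquad n\|r_\lambda\|^2=(1+o_P(1))\,\mu_n^2\,\mathrm{loo}_\lambda.\tag{10}$$

Suppose that $\mu_n\to\mu<\infty$. Conditionally on $\mathcal X$, Proposition 1 applies to $\lambda\Delta_X$, so $k_\lambda\Rightarrow K$. If $k_\lambda=0$, then $\mathrm{alo}_\lambda=\infty$. For each other value of $k_\lambda$, apply Lemmas 4(b) and 5. We obtain

$$\arctan(\mathrm{alo}_\lambda/\mathrm{loo}_\lambda)-\arctan\Psi_\mu(k_\lambda)=o_P(1),\tag{11}$$

which proves (a).

If $n\lambda\not\to\infty$, then (a) applies along a subsequence. There $\mathbb P(k_\lambda=0)\to e^{-\mu}>0$, so ALO is inconsistent.

Conversely, suppose that $n\lambda\to\infty$. Given $X$, Stein's identities of first and second order [5] state that

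$$\mathbb Ek_\lambda=\frac{\mathbb E\langle\varepsilon,r_\lambda\rangle}{\sigma^2},\qquad \mathbb E\Big(k_\lambda-\frac{\langle\varepsilon,r_\lambda\rangle}{\sigma^2}\Big)^2=\frac{\mathbb E\|r_\lambda\|^2}{\sigma^2}+\mathbb E\operatorname{tr}J_\lambda^2 .$$

Since $\operatorname{tr}J_\lambda^2=k_\lambda$, both quantities are at most $Cn\lambda$ on $\mathcal X$. Hence $k_\lambda/\mu_n\to1$ in probability. Lemma 4(a) and (10) complete the proof of (b). The statements for $\mathrm{err}_\lambda$ follow from Lemma 2(c). ∎

## Appendix C. Proof of Theorem 2

Here $D=I$, the covariance $\Sigma$ is general, and all penalties lie in $[c/n,C/n]$. Almost surely, the solution is unique and its active columns are linearly independent. For almost every $X$, it is a continuous piecewise affine function of $y$ [17].

At a given penalty, write $s=\operatorname{sign}\hat\beta$, let $S$ be its support, and put $v=X^\top\theta$. Then $v_S=s_S$, $\|v\|_\infty\le1$ and $J=I-X_SX_S^+$.

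### C.1 Two Conditional Laws

Let $\mathcal D=(\hat\beta,\theta,v)$ and $h=\hat\beta-\beta^*$. Decompose $X=\theta v^\top/\|\theta\|^2+X'$, where $\theta^\top X'=0$.

**Lemma 6.** *Given $\mathcal D$, the matrix $X'$ has a density on $\{\theta^\top X'=0\}$ proportional to*

$$\det(X_S^\top X_S)\exp\big(-\tfrac12\operatorname{tr}(X'\Omega X'^\top)\big),\qquad\Omega=n\Sigma^{-1}+hh^\top/\sigma^2 .$$

*Proof.* Fix $s$ and put $k=n-|S|$. For fixed $X$, the responses with sign vector $s$ are parametrized bijectively by $y=X_S\beta_S+\lambda\theta$, subject to

$$\operatorname{sign}\beta_S=s_S,\qquad X_S^\top\theta=s_S,\qquad\|X^\top\theta\|_\infty\le1.$$

The Jacobian of this parametrization is $\lambda^k\det(X_S^\top X_S)^{1/2}$.

Now exchange the integrations over $X$ and $\theta$ on the manifold $\{X_S^\top\theta=s_S\}$. The constraint has Jacobian $\det(X_S^\top X_S)^{1/2}$ in $\theta$ and $\|\theta\|^{|S|}$ in $X$. By the coarea formula, the joint density is proportional to

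$$\frac{\det(X_S^\top X_S)}{\|\theta\|^{|S|}}\exp\Big(-\frac n2\operatorname{tr}(X\Sigma^{-1}X^\top)-\frac{\|Xh+\lambda\theta\|^2}{2\sigma^2}\Big).$$

The reference measure is $d\beta_S\,d\theta$ times Lebesgue measure on $\{X:X_S^\top\theta=s_S\}$. The inequality constraints involve only $\mathcal D$. Splitting the exponent along $\theta$ and $\theta^\perp$ gives the claim. ∎

**Lemma 7.** *We have $\mathbb E[\|J\theta\|^2;\mathcal X]\le C$.*

*Proof.* Put $W=X_S'^\top X_S'$ and $w=s_S/\|\theta\|$, so that $X_S^\top X_S=W+ww^\top$. Computing the Gram determinant of $(X_S,\theta/\|\theta\|)$ in two orders gives

$$\|J\theta\|^2/\|\theta\|^2=\det W/\det(W+ww^\top).$$

Without the determinant factor in Lemma 6, $W$ is Wishart with $n-1$ degrees of freedom and scale $\Gamma=(\Omega^{-1})_{SS}\preceq(C_0/n)I$. Under that law, with $Z=(n-1)!\det\Gamma/k!$,

$$\mathbb E\det W=kZ,\qquad \mathbb E\operatorname{adj}W=Z\,\Gamma^{-1}.$$

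Since $\det(W+ww^\top)=\det W+w^\top(\operatorname{adj}W)w$, we obtain

$$\mathbb E\big[\|J\theta\|^2\mid\mathcal D\big]=\frac{k\|\theta\|^2}{k+w^\top\Gamma^{-1}w}.$$

When $\|\theta\|\le B\sqrt n$, the denominator is at least $k+c(n-k)\ge cn$. So the required expectation is at most $C\,\mathbb Ek$. By Stein's identity, $\mathbb Ek\le Cn\lambda+n\mathbb P(\mathcal X^c)\le C$. ∎

Given $y$, the rows of $X$ are independent Gaussian vectors with covariance

$$(n\Sigma^{-1}+\beta^*\beta^{*\top}/\sigma^2)^{-1}\succeq(c_0/n)I$$

for a constant $c_0>0$. On an enlarged space we can therefore write $X=M+Z$, where $Z$ has independent $N(0,c_0/n)$ entries and is independent of $(M,y)$.

For a sign vector $s'$ with support $S'$ of size at most $n$, define the candidate dual point

$$\theta(s',\lambda)=(X_{S'}^+)^\top s'_{S'}+(I-X_{S'}X_{S'}^+)y/\lambda .$$

Let $\mathcal F$ be generated by $(M,y,s,X_S)$. The point $\theta=\theta(s,\lambda)$ is $\mathcal F$-measurable.

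**Lemma 8.** *Given $\mathcal F$, the columns $X_j$, $j\notin S$, are independent. Their laws are $N(M_j,c_0I/n)$ conditioned on $|X_j^\top\theta|\le1$. On an $\mathcal F$-measurable event of probability tending to one, the conditional densities $f_j$ of the $v_j$ satisfy $\sum_{j\notin S}\sup f_j\le Cn$. On the same event, at least $cn$ of them satisfy $f_j\ge c$ on $[-1,1]$.*

*Proof.* The event $\{\operatorname{sign}\hat\beta=s\}$ consists of a condition on $(y,X_S)$ and the separate conditions $|X_j^\top\theta(s,\lambda)|\le1$ for $j\notin S$. This proves the first statement.

W.h.p., $\|M\|\le C$ and $c\le\|\theta\|^2/n\le C$. Then $v_j$ is a Gaussian variable with mean $M_j^\top\theta$ and variance in $[c,C]$, conditioned to lie in $[-1,1]$. Its log-density has slope at most $C(1+|M_j^\top\theta|)$ in absolute value, so $\sup f_j\le C(1+|M_j^\top\theta|)$. Both claims now follow from $\sum_j(M_j^\top\theta)^2\le Cn$ and $p-|S|\ge n/C_0$. ∎

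### C.2 Comparing Two Penalties

Let $\lambda_1<\lambda_2$ and $\delta=n(\lambda_2-\lambda_1)$. Subscripts $1,2$ refer to the two fits.

**Lemma 9.** *We have $\langle\theta_1,\theta_2-\theta_1\rangle=O_P(\delta)$. The sign vectors $s_1,s_2$ differ in $O_P((n\delta^2)^{1/3})$ places.*

*Proof.* Since $\theta_\lambda=\Pi_{\Delta_X}(y/\lambda)$ and $J_\lambda y=\lambda J_\lambda\theta_\lambda$, for almost every $\lambda$ we have

$$\frac d{d\lambda}\|\theta_\lambda\|^2=-\frac2\lambda\|J_\lambda\theta_\lambda\|^2.$$

Lemma 7 then gives $\|\theta_1\|^2-\|\theta_2\|^2=O_P(\delta)$. From $X(\hat\beta_2-\hat\beta_1)=\lambda_1\theta_1-\lambda_2\theta_2$ we get

$$\langle v_2-v_1,\hat\beta_2-\hat\beta_1\rangle+\frac{\lambda_1+\lambda_2}2\|\theta_2-\theta_1\|^2=\frac{\lambda_2-\lambda_1}2\big(\|\theta_1\|^2-\|\theta_2\|^2\big)=O_P(\delta^2/n).\tag{12}$$

Every coordinate contributes a nonnegative amount to the first term. So $\|\theta_2-\theta_1\|=O_P(\delta)$. The first claim follows, because $2\langle\theta_1,\theta_2-\theta_1\rangle=\|\theta_2\|^2-\|\theta_1\|^2-\|\theta_2-\theta_1\|^2$ and $\delta\le C$.

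For $0<x<1$, call $j$ *marginal* if, in either fit, $0<|\hat\beta_j|<x$, or else $\hat\beta_j=0$ and $|v_j|>1-x$. By Lemma 8, there are $O_P(nx)$ indices of the second kind.

For the first kind, note that the derivative of $\hat\beta_j(y)$ in the direction $X_j$ is $\mathbf 1\{j\in S\}$. Stein's lemma, applied to $\hat\beta_j$ clipped to $[-x,x]$, gives

$$\mathbb P(0<|\hat\beta_j|<x\mid X)\le x\|X_j\|/\sigma.$$

So there are $O_P(nx)$ marginal indices in all.

Any other index at which the signs differ contributes at least $x^2$ to (12). The number of sign changes is therefore $O_P(nx+\delta^2/(nx^2))$. Take $x=(\delta/n)^{2/3}$. ∎

If $n\delta^2\to0$, the number of sign changes is zero w.h.p. This proves Theorem 2(b). From now on, assume that $n\delta^2/\log^6n\to\infty$.

**Lemma 10.** *The component of $\theta_2$ orthogonal to $\theta_1$ has norm $o_P(\delta)$.*

*Proof.* Fix large constants $A,A'$, and put

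$$d=\lceil A(n\delta^2)^{1/3}\rceil,\qquad \rho=A'd\log n/\sqrt n,\qquad w=\tfrac13\rho\sqrt{c_0/n}.$$

Then $d=o(n)$, $\rho=o(\delta)$, and $1/n\ll w\ll1$. Condition on $\mathcal F$ at $\lambda_1$, and work on the event of Lemma 8.

At most $(2p+1)^d$ sign vectors lie within Hamming distance $d$ of $s_1$. Fix one of them, $s'$, with $|S'|\le n$, and condition also on the columns in $S'\setminus S_1$. This fixes $\theta'=\theta(s',\lambda_2)$. Write $\theta'=(1+a)\theta_1+\xi$ with $\xi\perp\theta_1$. Call $\theta'$ *bad* if $|a|\le A/n$ and $\|\xi\|\ge\rho$.

Suppose that $\theta'$ is bad. There remain at least $cn$ independent columns $j\notin S_1\cup S'$ with $f_j\ge c$. For each of them, $X_j^\top\xi$ is Gaussian, is independent of $v_{1j}$, and has standard deviation at least $3w$. So $|X_j^\top\xi|\ge3w$ with probability at least $0.3$.

Given $X_j^\top\xi$, we have $\operatorname{sign}(X_j^\top\xi)\,v_{1j}\ge1-w$ with probability at least $cw$. When both events occur,

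$$|X_j^\top\theta'|\ge1+2w-A/n>1.$$

Hence a bad $\theta'$ lies in $\Delta_X$ with conditional probability at most $(1-cw)^{cn}\le\exp(-cA'd\log n)$. For $A'$ large, a union bound shows that w.h.p. no bad candidate lies in $\Delta_X$.

By Lemma 9, $\theta_2$ is one of the candidates and has $|a|\le A/n$, except on an event whose limiting probability vanishes as $A\to\infty$. Since $\theta_2\in\Delta_X$, the claim follows. ∎

### C.3 Orthogonality of the Faces

**Lemma 11.** *We have $\operatorname{tr}(J_1J_2)=o_P(1)$.*

*Proof.* The variable $k_1$ is tight, and there is nothing to prove when it is zero. By Lemma 2, it suffices to fix $k\ge1$ and work on

$$\mathcal E=\{k_1=k,\ \|\theta_1\|\le B\sqrt n,\ \|\hat\beta_1-\beta^*\|\le C\sqrt n\}.$$

This event is determined by $\mathcal D=(\hat\beta_1,\theta_1,v_1)$, on which we condition. Write $S=S_1$ and $v=v_1$.

**The shear.** Put

$$\mathcal U=\{u\perp\theta_1: X_S^\top u\in\mathbb Rv_S\}.$$

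This is the projection of $\operatorname{range}J_1=\ker X_S^\top$ onto $\theta_1^\perp$, and it has dimension $k$. Decompose $X'=X''+\omega v^\top$, with $X''v=0$ and $\omega\perp\theta_1$. The space $\mathcal U$ depends only on $(\mathcal D,X'')$. Choose an orthonormal basis of $\mathcal U$ measurably from these variables, and let $u$ be one of its vectors.

Condition further on $X''$ and on the component of $\omega$ orthogonal to $u$. One scalar, $z=\langle\omega,u\rangle$, remains random. As it varies, the data move along the line

$$X(z)=X(0)+zuv^\top=(I+zu\theta_1^\top)X(0),\qquad y(z)=X(z)\hat\beta_1+\lambda_1\theta_1 .$$

**The law of $z$.** By Lemma 6, $z$ has density proportional to $\pi(z)\exp(-\gamma^2(z-z_0)^2/2)$ for some $z_0$. Here

$$\pi(z)=\det\big(X_S(z)^\top X_S(z)\big)>0,\qquad \gamma^2=v^\top\Omega v\le Cn^2.$$

Moreover, $|\pi'/\pi|=2|\theta_1^\top X_SX_S^+u|\le2\|\theta_1\|$.

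For $Y=\gamma^2(z-z_0)$, integration by parts gives $\mathbb EY^2=\gamma^2+\mathbb E[Y\pi'/\pi]$. Hence $(\mathbb EY^2)^{1/2}\le\gamma+2\|\theta_1\|$. The score $\pi'/\pi-Y$ of $z$ therefore has conditional $L^2$ norm at most $Cn$.

**The motion of the second fit.** The function $\theta_2(z)$ is locally Lipschitz. Indeed, $(I+z\theta_1u^\top)\theta_2(z)$ minimizes a strongly convex quadratic, with coefficients smooth in $z$, over the fixed polytope $\Delta_{X(0)}$.

By Lemma 8, the inactive constraints at $\lambda_2$ are almost surely strict. So $s_2$ is locally constant at almost every $z$. At such points, differentiate $X_{S_2}^\top r_2=\lambda_2(s_2)_{S_2}$ and $r_2=y-X\hat\beta_2$. Using $v=X^\top\theta_1$, we get

$$(I-J_2)\dot r_2=-\langle u,r_2\rangle(I-J_2)\theta_1,\qquad J_2\dot r_2=Q\,J_2u,\qquad Q:=\langle v,\hat\beta_1-\hat\beta_2\rangle .$$

The $\ell_1$ norm of the solution is nonincreasing in $\lambda$, so $Q\ge\|\hat\beta_1\|_1-\|\hat\beta_2\|_1\ge0$. Also $Q=\langle\theta_1,r_2-r_1\rangle$. Lemmas 2 and 9 thus give

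$$Q/\delta=\|\theta_1\|^2/n+\lambda_2\langle\theta_1,\theta_2-\theta_1\rangle/\delta=b^2+o_P(1).\tag{13}$$

Put $f=\langle u,\theta_2\rangle/\delta$. Since $u\perp\theta_1$, Lemma 10 gives $f=o_P(1)$. The derivative formulas give

$$\dot f=\frac{Q}{\lambda_2\delta}\|J_2u\|^2+(u^\top J_2\theta_1)f .$$

**Integration by parts.** Integrate $\frac d{dz}\arctan f=\dot f/(1+f^2)$ by parts against the density of $z$. This is legitimate because $\arctan f$ is bounded, and its derivative is the sum of a nonnegative term and a term bounded by $\|\theta_1\|$. Averaging over the conditioning, we obtain

$$\mathbb E\Big[\frac{(Q/\delta)\|J_2u\|^2}{1+f^2};\mathcal E\Big]\le\lambda_2\Big(Cn\,\mathbb E[\arctan^2f;\mathcal E]^{1/2}+B\sqrt n\Big)\to0 .$$

With (13), this shows that $\|J_2u\|=o_P(1)$ on $\mathcal E$, for each of the $k$ basis vectors of $\mathcal U$.

Every unit vector in $\operatorname{range}J_1$ is within $\|J_1\theta_1\|/\|\theta_1\|$ of its projection onto $\theta_1^\perp$, which lies in $\mathcal U$. This distance is $o_P(1)$ by Lemmas 2 and 5. Hence $\operatorname{tr}(J_1J_2)=\|J_2J_1\|_F^2=o_P(1)$. ∎

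Theorem 2(a) now follows from Lemma 11, from Proposition 1(b) applied conditionally on $\mathcal X$, and from (10) and (11). ∎

## Appendix D. Proof of Theorem 3

Take expectations conditionally on $\mathcal X$. Theorem 2(a) applies to every sequence of pairs of distinct grid points. By Proposition 1(a), the variables $k_{\lambda_\ell}$ have uniformly bounded fourth moments. Also $0\le\operatorname{tr}(J_{\lambda_\ell}J_{\lambda_{\ell'}})\le k_{\lambda_\ell}$. Choosing a worst pair for each $n$, we obtain

$$\max_{\ell\ne\ell'}\big|\mathbb E(k_{\lambda_\ell}-\mu)(k_{\lambda_{\ell'}}-\mu)\big|\to0,\qquad\max_{\ell\ne\ell'}\mathbb E\operatorname{tr}(J_{\lambda_\ell}J_{\lambda_{\ell'}})\to0 .$$

In the expansions of $\mathbb E(\operatorname{tr}\bar J-\mu)^2$ and $\mathbb E\|\bar J\|_F^2$, the diagonal terms contribute $O(1/q)$. Both expectations therefore tend to zero.

Since $\mathbb P(\mathcal X)\to1$, we have $\operatorname{tr}\bar J=\mu+o_P(1)$ and $\|\bar J\|=o_P(1)$ unconditionally. Lemma 4(a) gives $T(r_\lambda,\bar J)=\mu^{-2}+o_P(1)$, and (10) completes the proof. ∎
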